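# The Onset of the Missing Piece Syndrome: A Sharp Exponent for Rarest First and Network Coding with Many Pieces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The peer-to-peer network of Hajek and Zhu is unstable whenever peers arrive faster than the seed can supply a missing piece, even with rarest first selection or network coding. We determine how long these mechanisms postpone the failure as the number $K$ of pieces tends to infinity. Fix the arrival rate $\lambda$, the peer contact rate $\mu$, and the effective seed rate $u<\lambda$, and start the network empty. Under global rarest first, or random linear coding over a fixed field, the mean time until there are $K^2$ peers is $K^{(\theta+o(1))K}$, where $\theta=\lambda u/(\mu(\lambda-u))$. The mean total time ever spent below that level has the same form. The probability of reaching that level by time $K^3$ is $K^{-(\theta+o(1))K}$, and no useful piece selection policy has a better exponent for this probability than rarest first. Estimating rarity from one sampled peer per transfer already attains this exponent, whereas random useful selection has exponent zero.

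## I. Introduction

In a peer-to-peer (P2P) file sharing network, a file is cut into $K$ pieces, which peers collect from a seed and from each other. Hajek and Zhu [1] identified a way in which such a network fails when contacts are random and peers leave on completion. A large group of peers, the *one club*, comes to lack the same single piece. Newcomers are absorbed into the group, and only the seed releases its members at a significant rate. If the arrival rate exceeds the seed rate, the population tends to infinity.

It is also shown in [1] that two standard mechanisms do not enlarge the stability region:

- *Rarest first piece selection*, which favors pieces with few copies.
- *Network coding*, in which peers send random linear combinations of what they hold.

This leaves open whether the mechanisms make the failure substantially less likely or later, and how much any piece selection policy could achieve in that respect.

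This paper answers these questions for fixed rates, an initially empty network, and $K\to\infty$. With global rarest first or network coding, the network lasts for a time $K^{(\theta+o(1))K}$, with $\theta$ explicit. The one club must grow to size $K^{2+o(1)}$ before further growth adds nothing to the exponent. We also prove a lower bound on the probability of early failure that holds for every useful piece selection policy, including those that see the whole network state. Rarest first meets this bound in the exponent, and the random useful policy of [1] does not.

Section II gives the model, the main proposition, and the intuition for it. The proposition is proved in Sections III and IV, using lemmas from the appendix. Section V discusses consequences and limitations.

The closest earlier work is [1] and its extension by Zhu and Hajek [2]. A two-piece version of the instability was found independently by Norros, Reittu and Eirola [3]. The instability theorems in these papers concern a fixed file and do not estimate the time of onset. The suggestion that a transient network may have a long-lived quasi-equilibrium is not ours; see the concluding discussion of [2]. Bilgen and Wagner [4] remark, from simulations, that more pieces seem to improve stability. We know of no earlier determination of the order of the onset time for large $K$.

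Other work changes the protocol. The protocols in [4]–[7] obtain stability by declining some useful transfers. De Souza e Silva et al. [8] estimate the throughput when the seed favors newcomers. Here contacts stay uniform and no useful transfer is declined.

Three ingredients of our argument are borrowed. The division of peers into one-club, normal and infected peers is from [1], as is the comparison of young peers with an $M/GI/\infty$ queue. Following coded information through the peers outside each hyperplane is Haeupler's projection technique [9] for the algebraic gossip of Deb, Médard and Choute [10]. The appendix adapts that technique to departing peers and develops a counterpart for rarest first.

## II. Model formulation and main result

The model is that of [1]. The constants $\lambda,\mu,U_s>0$ are fixed.

- Peers arrive empty, in a Poisson process of rate $\lambda$. The number present at time $t$ is $N_t$.
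- When there are $N$ peers, each ordered pair (uploader, downloader) of peers makes contact at rate $\mu/N$. The seed, which holds the whole file, contacts each peer at rate $U_s/N$.
- Without coding, the *type* of a peer is its set of pieces $c\subseteq\mathcal F=\{1,\dots,K\}$, and its *rank* is $|c|$. A *useful policy* transfers one piece that the uploader has and the downloader lacks, whenever there is one. The choice may be random and may depend on the two types and the whole network state. This is the class $\mathcal H$ of [1].
- With *coding* over a fixed field $\mathbb F_q$, a type is a subspace $c$ of $\mathcal F=\mathbb F_q^K$, and its rank $|c|$ is its dimension. The uploader sends a uniformly random vector of its own subspace.
- A peer departs as soon as its rank is $K$.

A *scheme* is either a useful policy or coding. Put $p=1$ for a useful policy and $p=1-1/q$ for coding, and let $u=pU_s$. A *download* is a contact that raises the rank of the downloader. If the uploader's type is not contained in the downloader's, a contact is a download with probability at least $p\ge 1/2$.

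We single out three useful policies, each used by both the seed and the peers.

- *Random useful* selection chooses uniformly among the useful pieces.
- *Rarest first* chooses a useful piece with the fewest copies among all peers.
- *Sampled rarest first* draws $k\ge1$ peers uniformly with replacement, afresh for each transfer, and chooses a useful piece with the fewest copies in the sample.

In the last two, ties are broken arbitrarily.

A *one club* is the set of peers of some type $c$ of rank $K-1$. Relative to it, all other peers are *young*. A young peer is *normal* if its type is contained in $c$, and *infected* otherwise.

A scheme is *alert* if the following holds for every $\xi<1/2$. Whenever a one club contains at least a fraction $1-\xi$ of the peers, a contact from the seed or an infected peer to a normal peer infects it with probability at least $p(1-2\xi)$.

Coding is alert, since the probability is exactly $p$. Rarest first is alert, since the club's missing piece is the unique rarest one. Sampled rarest first is alert for every $k\ge 1$. Indeed, by Markov's inequality, club members form a strict majority of the sample with probability at least $1-2\xi$.

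For $a>1$ and $\lambda>u$, define
$$T_a=\inf\{t:N_t\ge K^a\},\qquad \overline T_a=\int_0^\infty \mathbf 1\{N_t<K^a\}\,dt,$$
$$\theta=\frac{\lambda u}{\mu(\lambda-u)},\qquad \theta_a=\theta\min\{a-1,1\}.$$

**Proposition II.1.** *Suppose $\lambda>u$, fix $a>1$, and start the network empty. The following hold as $K\to\infty$, with error terms uniform over the policies concerned.*

*(i) For every scheme,*
$$P\{T_a\le K^{a+1}\}\ge K^{-(\theta_a+o(1))K}\qquad\text{and}\qquad E[T_a]\le K^{O(K)}.$$

*(ii) For every alert scheme, uniformly in $t>0$,*
$$P\{T_a\le t\}\le \lambda t\,K^{-(\theta_a-o(1))K}.$$

*(iii) For rarest first and for coding,*
$$E[T_a]=K^{(\theta_a+o(1))K},$$
*and $\ln T_a/(K\ln K)\to\theta_a$ in probability. If $a\ge2$, then also $E[\overline T_a]=K^{(\theta+o(1))K}$.*

*(iv) For random useful selection, $P\{T_a\le K^{a+1}\}\ge e^{-O(K\ln\ln K)}$.*

The following heuristic explains $\theta$ and guides the proof. Consider a one club of size $N\gg K$, with no infected peers. It grows at rate $\lambda-u$. A newcomer stays young for about $K/\mu$ time units, so there are about $\lambda K/\mu$ young peers. Under an alert scheme the seed infects them at total rate about $u\lambda K/(\mu N)$.

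An infected peer makes of order $K$ uploads, of which a fraction of order $K/N$ go to young peers. If $N\ll K^2$, one infection therefore starts an epidemic among the young peers, and they drain the club. The club can grow only if the seed misses all of them, which has probability about
$$\exp\Big(-\int_K^{K^2}\frac{u\lambda K}{\mu N}\,\frac{dN}{\lambda-u}\Big)=K^{-\theta K}.$$
If $N\gg K^2$, infections die out and no further luck is needed.

Section III shows that the network has no more likely route to a large population. Section IV shows that no policy can block this route. The main difficulty there is to create an initial club of size of order $K$ with probability $K^{-o(K)}$.

Throughout, $\ell=\ln K$ and $K$ is sufficiently large. The positive constants $C$ and $\kappa$ may change from line to line. They may depend on all fixed parameters, but not on $K$, the policy, or the initial state. We use without comment the comparison of counting processes with Poisson processes when their intensities are bounded, and the Chernoff bounds, including their maximal form.

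## III. Proof of the upper bound on the failure probability

Proposition II.1(ii) is proved in this section. It follows from a bound on the probability that the population grows by a small factor.

**Lemma III.1.** *Suppose the scheme is alert, and let $0<\epsilon<\theta$. There is $\eta>0$ such that the following holds for all real $n\in[K\ell^4,K^2/\ell^4]$ and all initial states with $|N_0-n|\le1$. The probability that $N$ first leaves the interval $(n/(1+\eta),\,(1+\eta)n)$ at its upper end is at most $(1+\eta)^{-(\theta-\epsilon)K}$.*

**Proof.** Take $\eta\le\eta_0$, with $\eta_0$ as in Lemma VI.1. Constants in $O(\eta)$ depend only on $\lambda,\mu,U_s,q$. Call an event *negligible* if its probability is $e^{-\omega(K)}$. Let $\tau$ be the exit time from the interval, and set
$$t^*=\frac{(\eta-2\eta^2)n}{\lambda-u+3u\eta},\qquad \Delta=\frac K\ell,\qquad y=\Big\lceil(1-7\eta)\frac{\lambda K}{\mu}\Big\rceil .$$
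A peer is *fresh* if its rank is at most $(1-\eta)K$.

Divide time into consecutive steps, starting new steps only before $\tau\wedge t^*$. A step is *long*, of length $\Delta$, if at its start a one club contains at least a fraction $1-\eta$ of the peers and there are at least $y$ fresh peers. Otherwise it is *short*, of length $\ell^2$.

*(a) Outside a negligible event, the short steps have total length $O(K\ell^3)=o(n)$.*

First consider the steps that lack the required one club. Outside a negligible event, at most $Cn$ peers are ever present in $[0,t^*+\ell^2]$, so at most $CKn$ downloads occur in that period. By Lemma VI.1, each such step has conditional probability at least $1/2$ of containing at least $\eta n/16$ downloads. If there were $\lceil K\ell\rceil$ such steps then, outside an event of probability $e^{-\kappa K\ell}$, a quarter of them would do so. That would exceed $CKn$ downloads. So these steps have total length $O(K\ell^3)$.

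Next consider the steps that lack fresh peers. Before $\tau$, the downloads of each peer can be placed among the ticks of its own independent Poisson clock of rate $(1+\eta)\mu$. Call a peer that arrives in $[0,t^*]$ *quick* if its clock ticks more than $(1-\eta)K$ times in its first $(1-3\eta)K/\mu$ time units. The number of quick peers is Poisson with mean at most $e^{-\kappa K}$.

Cut time into cells of length $\eta K/\mu$, and call a cell *sparse* if it contains fewer than $(1-\eta)\eta\lambda K/\mu$ arrivals. At most $K$ cells meet $[0,t^*]$, and they are sparse independently, each with probability at most $e^{-\kappa K}$. So outside a negligible event there are at most $\ell$ quick peers and at most $\ell$ sparse cells among these.

Suppose $K/\mu\le s<\tau\wedge t^*$ and $[s-K/\mu,s]$ meets no sparse cell. At least $(1-6\eta)\lambda K/\mu$ peers arrived in $[s-(1-3\eta)K/\mu,\,s]$. All but $\ell$ of them are present and fresh at time $s$, which gives at least $y$ fresh peers. The remaining times $s$ lie in at most $\ell+1$ intervals of length $O(K)$. The short steps that start there have total length $O(K\ell)$.

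*(b) An exit at the upper end by time $t^*$ is negligible.*

Outside a negligible event, no long step contains more than $\eta n$ arrivals. The number of young peers increases only through arrivals. So during a long step and before $\tau$, the young fraction is at most $3\eta$, and departures have intensity at least $u(1-3\eta)$.

By (a), the integrated departure intensity at any $t\le\tau\wedge t^*$ is at least $u(1-3\eta)t-o(n)$. Write the departures as a time-changed Poisson process, and apply the maximal Chernoff bound to it and to the arrivals. Outside a negligible event,
$$N_t\le n+(\lambda-u+3u\eta)t+\eta^2n<(1+\eta)n\qquad\text{for all }t\le\tau\wedge t^*.$$

*(c) Given the past, a long step ends before $\tau$ with probability at most $\exp(-(1-O(\eta))uy\Delta/n)$.*

At the start of the step, fix a pool of $y$ fresh peers. Say the step is *spoiled* once it has had more than $\eta n$ arrivals, or some pool peer has made $\eta K/2$ downloads in it. The probability that it is spoiled before $\tau$ is at most $e^{-\kappa K}$.

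Until the step is spoiled or $\tau$ occurs, the pool peers remain young and the young fraction is at most $3\eta$. By alertness, when $i$ pool peers are infected, another becomes infected at rate at least
$$r_i=\frac{p(1-6\eta)(U_s+\mu i)(y-i)}{(1+\eta)n}.$$
For $1\le i\le y/2$,
$$\frac{r_i}{r_0}\ge1-\frac iy+\frac{\mu i}{2U_s}\ge1+\frac{\mu i}{4U_s}.$$
Let $\zeta$ be a sum of independent exponential variables with rates $r_i$, $0\le i\le y/2$. While the above rate bounds hold, $\zeta$ dominates the time needed to infect half the pool. Moreover,
$$E\big[e^{(1-\eta)r_0\zeta}\big]\le\frac1\eta\prod_{1\le i\le y/2}\Big(1+\frac{4U_s}{\mu i}\Big)\le K^C,$$
so $P\{\zeta>(1-\eta)\Delta\}\le K^Ce^{-(1-\eta)^2r_0\Delta}$.

Once half the pool is infected, it causes departures from the club at rate at least $\mu y/8$. Since $y\Delta/n\to\infty$, a period of length $\eta\Delta$ at this rate produces at least $n$ departures, except with probability $e^{-\kappa K}$. In an unspoiled step, that many departures force an exit. Hence the step ends before $\tau$ with probability at most
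$$K^Ce^{-(1-\eta)^2r_0\Delta}+2e^{-\kappa K}.$$
Since $\kappa\ell^3\le r_0\Delta\le CK/\ell^5$, the factor $K^C$ and the second term can be absorbed into the exponent. This proves (c).

Finally, if $\tau>t^*$ then by (a), outside a negligible event, at least $(1-\eta)t^*/\Delta$ long steps end before $\tau$. By (c), this has probability at most
$$\exp\big(-(1-O(\eta))\,uyt^*/n\big)=\exp\big(-(1-O(\eta))\,\eta\theta K\big).$$
Together with (b) and $\ln(1+\eta)\le\eta$, this proves the lemma for small enough $\eta$. $\square$

To prove Proposition II.1(ii), let $n_j=K\ell^4(1+\eta)^j$, and let $J$ be the largest index with $n_J\le\min\{K^a,K^2/\ell^4\}$. Observe $N$ each time it passes from one of these levels to a neighboring one. By Lemma III.1, the resulting walk steps up with conditional probability at most $\delta=(1+\eta)^{-(\theta-\epsilon)K}$. By comparison with gambler's ruin, an attempt that starts at level $1$ reaches level $J$ before level $0$ with probability at most $(2\delta)^{J-1}$.

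The event $\{T_a\le t\}$ requires a successful attempt that starts by time $t$. Each attempt starts with an arrival, so the expected number of them is at most $\lambda t$. Thus
$$P\{T_a\le t\}\le\lambda t\,(2\delta)^{J-1}.$$
Now $2^J\le K^C$ and $(1+\eta)^{J-1}=K^{\min\{a-1,1\}-o(1)}$. Since $\epsilon$ is arbitrary, (ii) follows.

## IV. Proof of the lower bound on the failure probability

Parts (i), (iii) and (iv) of Proposition II.1 are proved in this section. Given a constant $M\ge1$, call a state *pure* if it has at least $MK$ peers, all in the same one club. The first lemma creates a pure state, and the second makes it grow.

**Lemma IV.1.** *Fix $M\ge 1$ and $a>1$. The probability of reaching a pure state within time $K\ell^4$ is at least*

1. *$e^{-CK}$ for rarest first and for coding, from any state with $N<K^a$;*
2. *$e^{-CK\ell}$ for any useful policy, from any state with $N<K^a$;*
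3. *$e^{-CK\ln\ell}$ for any useful policy, from the empty state.*

**Lemma IV.2.** *Fix $a>1$ and $\epsilon>0$. Let $\mathcal E$ be the event that $N_t\ge(\lambda-u)t/2$ for all $t\le K^a\ell$ if $a<2$, and for all $t\ge0$ if $a\ge2$. There is $M$ such that, for every scheme and every pure initial state,*
$$P(\mathcal E)\ge K^{-(\theta_a+\epsilon)K}.$$
*For random useful selection, $P(\mathcal E)\ge e^{-C\ell^2}$.*

Apply the two lemmas in succession. Since $K\ell^4+2K^a/(\lambda-u)\le K^{a+1}$, this gives the probability bounds in (i) and (iv).

For the mean times, let $\delta=K^{-(\theta_a+2\epsilon)K}$ for rarest first and coding, and $\delta=K^{-CK}$ for a general useful policy. From any state with $N<K^a$, with probability at least $\delta$, the population reaches $K^a$ within time $K^{a+1}$. If $a\ge2$, on the same event it is never below $K^a$ after that time.

Start a trial at time zero. Start each later trial at the first time, at least $K^{a+1}$ after the previous start, at which $N<K^a$. The number of trials up to the first success has mean at most $1/\delta$. Hence $E[T_a]\le K^{a+1}/\delta$, and $E[\overline T_a]\le K^{a+1}/\delta$ if $a\ge2$. This completes (i) and, with Markov's inequality, gives the upper bounds in (iii).

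The lower bounds in (iii) follow from (ii) with $t=K^{(\theta_a-\epsilon)K}$, and from $\overline T_a\ge T_a$. It remains to prove the two lemmas.

**Proof of Lemma IV.1.** We switch the arrivals or the seed off during certain periods. By inequality (3) in the appendix, a total off time of at most $t$ costs at most a factor $e^{-(\lambda+U_s)t}$ in probability.

Let $V$ be the union of the types present, or their span in the case of coding. A peer cannot reach rank $K$ through other peers while $V\ne\mathcal F$, nor through the seed while $|V|\le K-2$. A state is *homogeneous* if all peers have the same type.

*Parts 1 and 2.* Wait for an arrival if the network is empty, and then run four stages.

- Switch off the arrivals and the seed until the state is homogeneous. At least one peer remains, and now $|V|\le K-1$.
- With arrivals off, use the seed to raise $|V|$ to $K-1$.
- Switch off the seed until $\lceil MK\rceil$ more peers have arrived.
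- Switch off both until the state is homogeneous.

Nobody departs after the first stage, so the final state is pure. By Lemma VI.2, the first and last stages have mean duration $O(K)$ in part 1 and $O(K\ell)$ in part 2. The third stage has mean duration $O(K)$.

In the second stage, each seed contact enlarges $V$ under rarest first, and does so with probability at least $1/2$ under coding. So in part 1 its mean duration is $O(K)$.

For a general policy, alternate a single seed upload with a period in which the seed is off and that piece spreads to all peers. Each seed upload enlarges $V$, because it is made in a homogeneous state. Each spreading period has mean
$$\sum_{i=1}^{N-1}\frac{N}{\mu i(N-i)}=O(\ell).$$
So in part 2 the second stage has mean duration $O(K\ell)$. Markov's inequality and (3) now give both parts.

*Part 3.* Switch off the seed until $\lceil MK\rceil$ peers have arrived, which takes mean time $O(K)$. Restart the clock, and let the network run unmodified until the first time $\tau$ at which $|V|=K-1$.

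Put $t_0=K\ell^3$. We claim that $\tau\le2t_0$ with probability $1-o(1)$. With that probability, the total number of peers that have arrived is between $\lambda t_0/2$ and $3\lambda t_0$ throughout $[t_0,2t_0]$. Place $\lfloor K\ell\rfloor$ consecutive intervals of length $\ell^2$ in this period. If $\tau>2t_0$, nobody has departed and each interval starts with no peer of rank $K-1$. By Lemma VI.1, except on an event of probability $o(1)$, a quarter of the intervals then contain at least $\kappa t_0$ downloads each. This exceeds the $3\lambda t_0K$ downloads that are possible, which proves the claim.

Before $\tau$, the seed contacts each peer at rate at most $U_s/K$. By a union bound, with probability $1-o(1)$ no peer receives more than $\ell^4$ pieces from the seed by time $\tau$. Every piece of $V$ was given by the seed to a peer that is still present. Consequently,
$$\text{for any } r \text{ pieces of } V, \text{ at least } r/\ell^4 \text{ peers hold one or more of them.}\tag{1}$$

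At time $\tau$, switch off the arrivals and the seed. Then $V$ and $N\le3\lambda t_0$ stay fixed, and (1) persists. The time until the state is homogeneous consists of three parts.

- While no type has a strict majority, the download rate is at least $\mu N/8$, by (4) in the appendix. At most $KN$ downloads can occur, so the mean total time of this kind is $O(K)$.
- Majority types at different times are nested, because two majorities share a peer. So for each $r\ge1$, at most one type $c$ with $|V|-|c|=r$ ever has a majority. While it does, the number $g$ of peers holding a piece of $V\setminus c$ increases at rate at least $\mu g/2$. This number never decreases, and $r/\ell^4\le g\le N$. So the mean total time of this kind is at most
$$\sum_{r=1}^{K}\frac2\mu\Big(1+\ln\frac{N\ell^4}{r}\Big)=O(K\ln\ell).$$
- Once type $V$ has a majority it keeps it, and every other peer downloads at rate at least $\mu/2$. By a Chernoff bound and a union bound, the mean remaining time is $O(K)$.

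The final state is pure. With probability at least $1/2$, the total off time is $O(K\ln\ell)$ and the total time is at most $K\ell^4$. Part 3 follows from (3). $\square$

**Proof of Lemma IV.2.** Let $c$ be the type of the club, $Y_t$ the number of young peers, and $t_1=K^{\min\{a,2\}}\ell$. Modify the process by deleting, up to time $t_1$, the transitions in which the seed infects a young peer. There are then no infected peers up to time $t_1$, and the deleted rate satisfies $h_t\le uY_t/N_t$. We work with the modified process until (3) is applied.

For a small $\eta\le1/2$, let $\gamma=\lambda-u-3\eta\ge(\lambda-u)/2$ and $m(t)=MK/2+\gamma t$. Define
$$\sigma=\inf\{t: N_t<m(t)\ \text{ or }\ Y_t>\eta\, m(t)\}.$$
Before $\sigma$, the club contains at least a fraction $1-\eta$ of the peers.

Under any scheme, a contact from a club member to a young peer of rank $K-d$ is a download with probability at least $p_d=1-2^{-\max\{d-1,1\}}$. So the time the peer spends young at that rank can be bounded by an independent exponential variable of rate $(1-\eta)\mu p_d$. As in [1], it follows that $Y_t\le\overline Y_t$ for $t\le\sigma$, where $\overline Y$ is an initially empty $M/GI/\infty$ queue. Since $\sum_{d\le K}1/p_d\le K+3$,
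$$E[\overline Y_t]\le\frac{\lambda(K+3)}{(1-\eta)\mu}.$$

The maximum of $\overline Y$ over a unit interval is dominated by a Poisson variable of mean $C_1K$, where $C_1$ depends only on $\lambda$ and $\mu$. Such a variable exceeds $x$ with probability at most $e^{C_1K}2^{-x}$. Summing over unit intervals shows that, with probability $1-o(1)$,
$$\overline Y_t\le3C_1K+\sqrt t\qquad\text{for all }t.$$

Let $A_t$ count arrivals. Let $Z_t$ count the occasions on which the seed sends something outside $c$ to a peer whose type is contained in $c$. Let $D_t$ count the occasions on which an infected peer does so. Then
$$N_t\ge MK+A_t-Z_t-D_t.$$
The intensity of $Z$ is at most $u$. So with probability $1-o(1)$, for all $t$,
$$A_t\ge(\lambda-\eta)t-K\qquad\text{and}\qquad Z_t\le(u+\eta)t+K.$$
Also, $D_t=0$ for $t\le t_1$.

When $a\ge2$ we must control $D$ after $t_1=K^2\ell$. Let $\sigma'$ be the earlier of $\sigma$ and the first time that $Y_t>3C_1K+\sqrt t$. For $t_1\le t<\sigma'$ we have $Y_t/N_t\le C/\sqrt t$. Let $I$ be the number of infected peers, and let $W$ be the sum of $K$ minus the rank over those peers.

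The process $D$ increases at rate at most $\mu I$. Downloads by infected peers reduce $W$ at rate at least $\mu I/4$. New infections increase $W$ at mean rate at most $K(U_s+\mu I)Y/N$. Since $K/\sqrt t\le\ell^{-1/2}$, the drift of $D+8W$ is at most
$$-\mu I+\frac{CK(U_s+\mu I)}{\sqrt t}\le\frac{CK}{\sqrt t}.$$
Hence $E[D_{t\wedge\sigma'}]\le CK\sqrt t$, and
$$P\{D_{t\wedge\sigma'}>\eta t\text{ for some }t\}\le\sum_{i\ge0}\frac{CK\sqrt{2^{i+1}t_1}}{\eta\,2^it_1}=O(\ell^{-1/2}).$$

Choose $M\ge\max\{6,8C_1/\eta\}$. On the intersection of the high probability events above, $\sigma'=\sigma$, and
$$N_t\ge m(t)+K\qquad\text{and}\qquad Y_t\le\eta\,m(t)-1$$
for all $t\le\sigma$, with $t$ restricted to $[0,t_1]$ if $a<2$. Therefore, with probability $1-o(1)$, we have $\sigma>t_1$ if $a<2$, and $\sigma=\infty$ if $a\ge2$. In either case $\mathcal E$ occurs.

Let $H=\int_0^{t_1\wedge\sigma}h_t\,dt$. If $\eta$ is small enough,
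$$E[H]\le\frac{u\lambda(K+3)}{(1-\eta)\mu\gamma}\,\ln\frac{m(t_1)}{m(0)}\le\Big(\theta_a+\frac\epsilon4\Big)K\ell.\tag{2}$$
By Markov's inequality, $H\le(\theta_a+\epsilon/2)K\ell$ with probability bounded away from zero. Inequality (3) then gives $P(\mathcal E)\ge\kappa K^{-(\theta_a+\epsilon/2)K}$ for the original process.

Under random useful selection, a seed contact infects a normal peer of rank $K-d$ with probability only $1/d$. A peer that arrives at time $s$ therefore contributes at most
$$\frac{U_s}{m(s)}\sum_{d\le K}\frac{4}{\mu d}$$
to $H$ in expectation. Integrating over arrivals gives $E[H]=O(\ell^2)$ in place of (2), and the same argument applies. $\square$

## V. Discussion

### A. How much information is needed

Fix $\lambda>U_s$, and measure a useful policy by the exponent
$$-\frac{\ln P\{T_2\le K^3\}}{K\ln K}.$$
By Proposition II.1, this is at most $\theta+o(1)$ even for policies that see the whole state. It tends to $\theta$ if each transfer consults one randomly sampled peer, and to zero under random useful selection. One sample suffices because the exponent is decided in states dominated by a one club, and in those states almost every peer reveals which piece is missing.

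### B. The size of the field

Since $1/\theta=\mu(1/u-1/\lambda)$, coding over a fixed field has a smaller exponent than rarest first when $\lambda>U_s$. The gap closes as $q\to\infty$. For the rates $U_s=\mu=1$ and $\lambda=1.4$ simulated in [1], $\theta=7/2$ for rarest first and $\theta=7/9$ for binary coding.

### C. What is not determined

The exact exponent of the *mean* onset time is proved only for global rarest first and for coding. For other alert policies, including sampled rarest first, we obtain
$$K^{(\theta_a-o(1))K}\le E[T_a]\le K^{O(K)}.$$
Thus rarest first is optimal among useful policies in the exponent of the early failure probability, but for $\ln E[T_a]$ we prove optimality only up to a constant factor. For random useful selection we do not determine the mean onset time. All results are asymptotic, and they give no numerical estimate for a particular $K$.

## VI. Appendix

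### A. Deleting transitions

Let $\widetilde E$ denote expectation for a process obtained by deleting some transitions, in a way that may depend on the past. Let $h_t$ be the total rate deleted at time $t$. Then for every event $\mathcal E$ determined by the path,
$$P(\mathcal E)\ge\widetilde E\Big[\mathbf 1_{\mathcal E}\exp\Big(-\int_0^\infty h_t\,dt\Big)\Big].\tag{3}$$
To see this, run the modified process with an alarm that rings at rate $h_t$. The original process can be coupled to agree with it until the alarm rings. The exponential factor is the conditional probability that the alarm never rings.

### B. Downloads in the absence of a one club

Of any two peers with different types, at least one can help the other. If no type has more than a fraction $1-\xi$ of the peers, there are at least $\xi N^2/2$ such unordered pairs, and so
$$\text{total download rate}\ \ge\ \mu\xi N/4.\tag{4}$$

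**Lemma VI.1.** *There is $\eta_0\in(0,1/20]$ such that the following holds for every fixed $0<\eta\le\eta_0$ and every scheme. Start with $n\in[K,K^2]$ peers, and suppose every one club contains less than a fraction $1-\eta$ of them. Then with probability at least $1/2$, at least $\eta n/8$ downloads occur within time $\ell^2$.*

**Proof.** Let $\sigma$ be the first time that the number of downloads or the number of arrivals reaches $\eta n/8$. The arrivals do so within time $\ell^2$ with probability $o(1)$. So by Markov's inequality it suffices to prove $E[\sigma]=O(\ell)$.

Suppose first that every type initially has less than a fraction $1-\eta$ of the peers. Before $\sigma$, no type has more than a fraction $1-\eta/2$, and (4) gives $E[\sigma]=O(1)$.

Otherwise some type $c$ with $|c|\le K-2$ has at least a fraction $1-\eta$, and it keeps at least a fraction $1-2\eta$ until $\sigma$. Let $G$ be the number of peers whose types strictly contain $c$. Then $G$ increases at rate at least
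$$p(1-2\eta)(U_s+\mu G)\ge\tfrac14\min\{U_s,\mu\}(G+1).$$
It decreases only through departures. Type $c$ peers cannot help the peers counted by $G$, so the rate of decrease is at most $(2\eta\mu+U_s/N)G\le3\eta\mu G$.

The harmonic sum $\sum_{i=1}^G1/i$ therefore has drift at least $\frac14\min\{U_s,\mu\}-3\eta\mu$, which is a positive constant if $\eta_0$ is small. The sum is $O(\ell)$ up to time $\sigma$, so $E[\sigma]=O(\ell)$. $\square$

### C. The network without arrivals or seed

In the *closed network* the arrivals and the seed are switched off, but peers still depart on completion. It never becomes empty, because a departure requires another peer as uploader. Let $Q$ be its generator. We use Dynkin's formula together with the inequality $Q\ln F\le QF/F$ for positive $F$.

**Lemma VI.2.** *Fix $b\ge1$. From any state with between $1$ and $K^b$ peers, the mean time until the closed network is homogeneous is $O(K)$ under rarest first or coding, and $O(K\ell)$ under any useful policy.*

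The union or span $V$ of the types present can change only at a departure, and there are no departures once $V\ne\mathcal F$. So $V$ changes at most once. It is therefore enough to fix $V$ and bound the mean of the first time $\tau$ at which the state is homogeneous or $V$ changes.

Let $L=32$. A type $c\subseteq V$ is *dominant* if it has at least a fraction $1-1/L$ of the peers. It is *terminal* if $c=V$ or $|c|=K-1$. Write $R(c)=|V|-|c|$. The following potential functions measure progress while a nonterminal type is dominant.

**Lemma VI.3.** *There is $z\ge2$, constant for rarest first and coding and equal to $2K^b$ for a general useful policy, with the following property. For each nonterminal $c$ there is a positive function $\Lambda_c$ on states with at most $K^b$ peers such that:*

- *(a) $|\ln\Lambda_c-R(c)\ln z|\le C\ell$.*
- *(b) $\Lambda_{c'}\le\Lambda_c$ if $c\subseteq c'$ and both are nonterminal.*
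- *(c) Before $\tau$, $Q\Lambda_c\le C\Lambda_c$.*
- *(d) Before $\tau$, $Q\Lambda_c\le-\kappa\Lambda_c$ whenever $c$ is dominant.*

**Proof of Lemma VI.2.** Let $c_i$ be the type of peer $i$, and $x_c$ the number of peers of type $c$. Call a state *slow* if it has a dominant type $c$ and every peer has rank at least $|c|-\log_2N$. Otherwise call it *fast*.

*Time in fast states.* Put $\phi_i=2^{K-|c_i|}$ and $\Phi=\sum_i\phi_i$. In a pair of peers with different types, one of smallest rank can download from the other. This at least halves its term, which is the larger of the two. Summing over pairs gives
$$Q\Phi\le-\frac\mu8\sum_i\phi_i\Big(1-\frac{x_{c_i}}N\Big).$$
If no type is dominant, the right side is at most $-\mu\Phi/(8L)$. In a fast state with a dominant type, the peers of other types carry at least half of $\Phi$, so it is at most $-\mu\Phi/32$. Since $2\le\Phi\le K^b2^K$, the mean total time in fast states is $O(K)$.

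*Terminal types.* For terminal $c$, define
$$\Lambda_c=1+\sum_{i:\,c_i\ne c}2^{|c|-|c_i|}.$$
This function never increases, because a type $c$ peer can only keep its type or depart. Every other peer has rank at most $|c|$ and can be helped by type $c$. So (c) and (d) hold for terminal types too. As $R(c)\le1$, the lower bound on $\ln\Lambda_c$ in (a) always holds. The upper bound holds in a slow state with dominant type $c$, where $\Lambda_c\le1+N^2$.

*Time in slow states.* From the first slow state onward, let $c(t)$ be the dominant type of the most recent slow state, with no update at time $\tau$. Let $X_t$ be the value of $\ln\Lambda_{c(t)}$ at the current state. Apart from switches of $c(t)$, the drift of $X$ is at most $-\kappa$ in slow states and at most $C$ in fast states.

Consider a switch from $c$ to $c'$. If $c\subseteq c'$ and both are nonterminal, it does not increase $X$, by (b). If $c\not\subseteq c'$, then no peer that had type $c$ in the previous slow state now has type $c'$. By dominance, the population has at least halved since that state, so this happens at most $b\log_2K$ times. Every switch out of a terminal type is of this second kind, which also bounds the number of switches into terminal types. Hence only $O(\ell)$ switches can increase $X$.

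Ranks never decrease, so at any switch $|c'|\ge|c|-b\log_2K$. By (a), a switch increases $X$ by at most $O(\ell\ln z)$. Initially $X\le K\ln z+C\ell$, and always $X\ge-C\ell$. Dynkin's formula now gives
$$\kappa\,E[\text{slow time before }\tau]\le C\,E[\text{fast time}]+K\ln z+O(\ell^2\ln z)=O(K\ln z).\qquad\square$$

**Proof of Lemma VI.3.** Fix a nonterminal $c$ and write $R=R(c)\ge1$. Give a peer weight $L$ if its type contains $c$, and weight $1$ otherwise. For $S\subseteq V$, a *holder* of $S$ is a peer whose type meets $S$. Let $g(S)$ be the number of holders, and let
$$w(S)=L+\text{total weight of the holders of }S.$$
Always $L\le w(S)\le2LK^b$. Every set $S$ used below has a holder before $\tau$, and then $L+g(S)\le w(S)\le2Lg(S)$. Replacing $c$ by a larger type reduces $w(S)$ by at most a factor $L$.

Only departures decrease $w=w(S)$. The departure of a holder of weight $v$ increases $1/w$ by a fraction at most $2v/w$. Each peer departs at rate at most $\mu$, so
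$$Q(1/w)\le2\mu/w.\tag{5}$$

Call $S$ *spreading* if it is disjoint from $c$, and each contact from a holder to a type $c$ peer transfers an element of $S$ with probability at least $1/2$. Suppose $S$ is spreading and $c$ is dominant. Then type $c$ peers become holders at rate at least $\mu g(S)/4$, and they do not depart in doing so, since $|c|\le K-2$. Each such event adds $L$ to $w$, and so reduces $1/w$ by a fraction at least $L/(2w)$.

A holder of weight $L$ cannot be helped by type $c$, so it departs at rate at most $\mu/L$. Counting only the new holders just described and the departures, we obtain
$$Q(1/w)\le-\frac{\mu g(S)}{w^2}\Big(\frac L8-2\Big)\le-\frac{\mu}{Lw}.\tag{6}$$

*A general useful policy.* The set $V\setminus c$ is spreading. Take
$$\Lambda_c=\frac{z^R}{w(V\setminus c)},\qquad z=2K^b.$$
Properties (a) and (b) follow from the range of $w$, and (c) and (d) from (5) and (6).

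*Coding.* If $B$ is a hyperplane of $V$ that contains $c$, then $V\setminus B$ is spreading. Take
$$\Lambda_c=L^R\sum_B\frac1{w(V\setminus B)},$$
where the sum is over these hyperplanes. Their number lies between $q^{R-1}$ and $q^R$, which gives (a) with $z=Lq$. Enlarging $c$ removes terms, and the factor $L^R$ compensates for the change of weights, which gives (b). Properties (c) and (d) follow from (5) and (6).

*Rarest first.* Let $w_r=\min\{w(S):S\subseteq V,\ |S|=r\}$. For a large constant $\beta$, take
$$\Lambda_c=L^R\sum_{r=1}^R\frac{\beta^r}{w_r}.$$
Properties (a) and (b) hold as before, with $z=L\beta$.

Let $n_j$ be the number of copies of piece $j$. A departing peer either already holds $j$ or receives it from a holder, so the total departure rate is at most $2\mu n_j$. Taking $j$ in a set that attains $w_r$ shows that this rate is at most $2\mu w_r$. A departure lowers $w_r$ by at most $L$ and leaves it at least $L$, so it increases $1/w_r$ by a fraction at most $2L/w_r$. Hence
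$$Q(1/w_r)\le4L\mu/w_r,\tag{7}$$
which gives (c).

For (d), suppose $c$ is dominant. Call $r\le R$ a *gap* if $r=R$ or $w_{r+1}\ge(L+1)w_r$. We claim that at a gap, the set $S$ attaining $w_r$ has two properties:

1. Every piece of $S$ has fewer copies than every piece of $V\setminus S$.
2. Every other $r$-element set $S'\subseteq V$ has $w(S')\ge w_r+L$.

For $r=R$, both hold with $S=V\setminus c$. Indeed, this set has fewer than $x_c$ holders, while every set that meets $c$ has at least $x_c$ holders of weight $L$.

For a gap $r<R$ and any $j\in V\setminus S$,
$$(L+1)w_r\le w_{r+1}\le w(S\cup\{j\})\le w_r+Ln_j.$$
So $n_j\ge w_r>g(S)$, which is property 1. Any other $r$-element set contains such a $j$, and so has $w(S')\ge L+n_j\ge L+w_r$. This proves the claim.

Property 1, applied to both $r$ and $R$, shows that $S\subseteq V\setminus c$ and that rarest first makes $S$ spreading. By property 2, $w_r$ changes exactly as $w(S)$ does at each transition counted in (6). At all other transitions $w_r$ does not decrease. Thus
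$$Q(1/w_r)\le-\frac{\mu}{Lw_r}\qquad\text{at every gap }r.\tag{8}$$

If $r$ is not a gap, its term in $\Lambda_c$ is at most $(L+1)/\beta$ times the next term. So for a large enough constant $\beta$, the terms that are not gaps sum to at most $1/(8L^2)$ times the sum of the gap terms. Combining (7) and (8) gives $Q\Lambda_c\le-\mu\Lambda_c/(4L)$, which is (d). $\square$
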